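# On the Nonstandard Models in which Extended Admissible Procedures Are Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duanmu and Roy showed that, in a sufficiently saturated nonstandard model, a procedure with finite risk is extended admissible among finite mixtures of nonrandomized procedures if and only if it is nonstandard Bayes among them. We determine the models in which this is true. It holds for all decision problems if and only if the model is an enlargement, and this is already necessary for admissible tests under 0–1 loss. It holds for all Borel problems if and only if some hyperfinite set contains every real number. It holds for all problems with continuous risk on a given noncompact separable metric space if and only if the model realizes every filter on $\mathbb N$. None of these conditions is met by an ultrapower over $\mathbb N$. We also construct a Borel testing problem for which the theorem fails in every ultrapower with fewer than $\mathfrak d$ indices, where $\mathfrak d$ is the dominating number. Whether $\aleph_1$ indices can serve all Borel testing problems is independent of ZFC together with $\mathfrak c=\aleph_2$.

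## 1. Introduction

Since Wald [16], complete class theorems have traded hypotheses on the decision problem against generality in the notion of a prior. Duanmu and Roy [6] removed the regularity hypotheses. They proved that every extended admissible procedure comes within an infinitesimal of the Bayes risk of each standard competitor, or does better, under a single prior taken from a nonstandard model.

Their theorem does place a hypothesis on the model, which must be sufficiently saturated. It is natural to hope that this is only a convenience. In the most familiar model, an ultrapower over $\mathbb N$, a nonstandard prior is an equivalence class of sequences of ordinary priors, and sequences of priors are what the classical theory uses. If the theorem held there, countably many priors would always suffice to witness extended admissibility.

We show that it does not hold there, and we find the weakest hypothesis that can replace saturation. Call a model *adequate* for a problem if the Duanmu–Roy theorem is true of that problem in that model. As in [6], priors are internally countably additive, and the competitors are the finite mixtures of nonrandomized procedures.

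| The model is adequate for | if and only if |
|---|---|
| all problems, or just all testing problems | it is an enlargement |
| all Borel problems | some hyperfinite set contains $\mathbb R$ |
| all problems with continuous risk on a given noncompact separable metric space | it realizes every filter on $\mathbb N$ |
| all Borel problems satisfying the continuity condition (RC⁺) on a given noncompact Polish space | it realizes every analytic filter on $\mathbb N$ |

In each case, necessity is proved by building the required nonstandard object out of a prior under which an *admissible* procedure is nonstandard Bayes. The first three conditions fail in every ultrapower over $\mathbb N$. The fourth holds for some nonprincipal ultrafilters on $\mathbb N$ and fails for others, provably in ZFC.

Borel testing problems behave differently. We construct one in which tossing a fair coin is admissible, although any family of fewer than $\mathfrak d$ priors admits a single test with small Bayes risk under all of them. The bound $\mathfrak d$ cannot be raised to $\mathfrak c$ in ZFC: it is consistent that $\mathfrak c=\aleph_2$ and that one ultrapower with $\aleph_1$ indices is adequate for all Borel testing problems.

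### 1.1. Overview of the paper

Section 2 gives definitions, and Section 3 reviews earlier work. Section 4 characterizes enlargements. Section 5 treats Borel problems and shows that $\mathfrak c^+$-saturation cannot be lowered for them. Section 6 treats continuous risk, and Section 7 treats Borel testing problems. Section 8 contains two examples, one of which addresses questions in [6, §9]. Section 9 collects remarks and open problems. The constructions of models that we need are in Appendix A.

## 2. Preliminaries

Throughout, $\mathbb N=\{0,1,\dots\}$, $\mathfrak c=|\mathbb R|$, and filters are proper.

### 2.1. Decision problems

A decision problem consists of a parameter space $\Theta$, probability measures $(P_\theta)_{\theta\in\Theta}$ on a sample space $X$, an action space $\mathbb A$, and a loss $\ell:\Theta\times\mathbb A\to[0,\infty)$. A randomized procedure $\delta$ has risk
$$r(\theta,\delta)=\iint \ell(\theta,a)\,\delta(x,da)\,P_\theta(dx).$$
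Let $\mathcal D$ be the class of procedures with everywhere finite risk. Let $\mathcal D_{0,FC}$ be the class of finite convex combinations of nonrandomized members of $\mathcal D$.

A *prior* is a countably additive probability measure $\pi$ on $\Theta$, and $r(\pi,\delta)=\int r(\theta,\delta)\,\pi(d\theta)$. If $\Theta$ is given as a metric or standard Borel space, we use its Borel sets. Otherwise any $\sigma$-algebra that makes the risk functions measurable may be used.

**Definition 2.1.** Let $\delta_0\in\mathcal D$ and let $\mathcal C$ be a class of procedures.

1. $\delta_0$ is *admissible among $\mathcal C$* if no $\delta\in\mathcal C$ satisfies $r(\cdot,\delta)\le r(\cdot,\delta_0)$ with strict inequality somewhere.
2. For $\Theta'\subseteq\Theta$, $\delta_0$ is *extended admissible on $\Theta'$ among $\mathcal C$* if there are no $\delta\in\mathcal C$ and $\epsilon>0$ with $r(\theta,\delta)\le r(\theta,\delta_0)-\epsilon$ for all $\theta\in\Theta'$. We omit $\Theta'$ when it equals $\Theta$.

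A problem is *Borel* if $\Theta$, $X$ and $\mathbb A$ are standard Borel spaces and $\ell$ and $\theta\mapsto P_\theta$ are Borel. In a Borel problem, procedures are required to be Borel maps. There are thus at most $\mathfrak c$ of them.

In a *testing problem*, $\Theta$ is partitioned into $\Theta_0$ and $\Theta_1$, the actions are $0$ and $1$, and $\ell(\theta,a)=1\{a\ne h\}$ for $\theta\in\Theta_h$. A procedure is then a *test*, that is, a measurable $\varphi:X\to[0,1]$ giving the probability of action $1$. The class $\mathcal D_{0,FC}$ consists of the tests with finitely many values, and is uniformly dense in $\mathcal D$.

### 2.2. Nonstandard Bayes optimality without saturation

Fix a superstructure containing $\mathbb R$. All standard sets and decision problems are taken from it. A *model* is a map $*$ on this superstructure that satisfies extension and transfer. No saturation is assumed.

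**Definition 2.2.** A procedure $\delta_0$ is *nonstandard Bayes among $\mathcal C$* if there are an internal prior $\Pi$ and an infinitesimal $\epsilon\ge0$ such that ${}^*r(\Pi,{}^*\delta_0)\in{}^*\mathbb R$ and
$${}^*r(\Pi,{}^*\delta_0)\le{}^*r(\Pi,{}^*\delta)+\epsilon\qquad\text{for all }\delta\in\mathcal C.$$
A model is *adequate for $\mathcal C$* if every $\delta_0\in\mathcal D$ that is extended admissible among $\mathcal C$ is nonstandard Bayes among $\mathcal C$. It is *adequate for the problem* if it is adequate for $\mathcal D_{0,FC}$.

When no class is named, we mean $\mathcal D_{0,FC}$. By transfer, nonstandard Bayes procedures are extended admissible in every model. Adequacy is therefore equivalent to the full characterization.

Our necessity proofs use the displayed inequality only in the weaker form
$${}^*r(\Pi,{}^*\delta_0)\lessapprox{}^*r(\Pi,{}^*\delta)\qquad\text{for all }\delta\in\mathcal C. \tag{2.1}$$
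In a testing problem, (2.1) for $\mathcal D_{0,FC}$ implies (2.1) for all tests, by uniform approximation.

**Definition 2.3.**

1. A model *captures* a standard set $S$ if some hyperfinite set contains ${}^*s$ for every $s\in S$. It is an *enlargement* if it captures every standard set.
2. A model *realizes* a filter $\mathcal F$ if $\bigcap_{A\in\mathcal F}{}^*A\neq\emptyset$.
3. A model is *$\kappa$-confined* if every internal object belongs to ${}^*S$ for some standard $S$ with $|S|<\kappa$.

The first item is one of the usual equivalent definitions of an enlargement. A model that captures $S$ captures every set of cardinality at most $|S|$. A $\kappa$-saturated model captures every set of cardinality less than $\kappa$. An ultrapower over an index set $I$ is $\kappa$-confined whenever $|I|<\kappa$.

**Lemma 2.4.** *Let $\kappa$ be uncountable. A $\kappa$-confined model captures no set of cardinality $\kappa$ or more.*

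*Proof.* A hyperfinite set $H$ belongs to ${}^*T$ for a family $T$ of fewer than $\kappa$ finite sets. Hence $H\subseteq{}^*(\bigcup T)$. So ${}^*s\in H$ implies $s\in\bigcup T$, and $|\bigcup T|<\kappa$. ∎

## 3. Prior work

Our starting point is the following result.

**Theorem 3.1** (Duanmu and Roy [6, §§5–6]). *For every decision problem, every sufficiently saturated model is adequate. If $\Theta$ is compact Hausdorff and all procedures in $\mathcal D$ have continuous risk, then every extended admissible procedure is Bayes among $\mathcal D_{0,FC}$ under a standard prior.*

Duanmu, Roy and Schrittesser went on to show that admissible procedures in a convex class are exactly Bayes under a nonstandard prior [7]. They also proved a nonstandard minimax theorem [8]. Both papers assume saturation beyond the size of the problem. The sufficiency of an enlargement is implicit in their proofs, and Lemma 4.1 below is a version of the argument for [8, Theorem 3.5]. Some of these theorems also assert that the prior has a hyperfinite support containing $\Theta$, which plainly requires $\Theta$ to be captured. Definition 2.2 asks nothing of the support. We know of no earlier converse for it, and no earlier lower bound on the saturation it requires.

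Other work relaxes countable additivity instead. Heath and Sudderth [11] proved a complete class theorem for bounded loss with finitely additive priors. Larsson, Ramdas and Ruf [14] characterized testability using finitely additive measures.

It has long been known that a statistical game can fail to have a value; see [8, Examples 2.3 and 3.8]. This alone does not make a model inadequate. Each prior in a sequence may be defeated by some procedure while no fixed procedure defeats infinitely many of them.

We borrow several ideas.

* Blackwell [2] showed that no Borel function identifies the limit in probability of a binary sequence. The problem in Section 4.2 is modeled on that phenomenon.
* The loss in Section 5, like that of [8, Example 3.8], penalizes each action on its own small set of parameters.
* The construction in Section 7 was suggested by the shift graph. By the Galvin–Prikry theorem it has no finite Borel coloring, yet its restrictions to non-dominating Borel sets do; see Todorčević and Vidnyánszky [15].
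* The constructions of models in Appendix A are known, and are credited there.

## 4. Enlargements

### 4.1. A filter of priors

For $\Theta'\subseteq\Theta$, let $W$ be the set of pairs $(\pi,m)$ in which $\pi$ is a finitely supported prior on $\Theta'$ with rational weights and $m\geq1$ is an integer. Note that $|W|\le\max(|\Theta'|,\aleph_0)$. Given $\delta_0$, put
$$B(\delta,n)=\{(\pi,m)\in W:\ m\ge n,\ \ r(\pi,\delta_0)\le r(\pi,\delta)+1/m\}.$$

**Lemma 4.1.** *Let $\mathcal C$ be a nonempty convex class of procedures with finite risk on $\Theta'$, and let $\delta_0$ be extended admissible on $\Theta'$ among $\mathcal C$. Then the sets $B(\delta,n)$, for $\delta\in\mathcal C$ and $n\in\mathbb N$, generate a filter on $W$. In any model realizing this filter, $\delta_0$ is nonstandard Bayes among $\mathcal C$.*

*Proof.* Fix $\delta_1,\dots,\delta_k\in\mathcal C$ and $m\ge1$. For each probability vector $p$, some $\theta\in\Theta'$ satisfies
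$$\sum_i p_i\,r(\theta,\delta_i)-r(\theta,\delta_0)>-\frac1{2m}.$$
This is an open condition on $p$, so by compactness finitely many $\theta$ serve all $p$. The minimax theorem for finite games gives a prior $\pi$ on these points with $r(\pi,\delta_i)-r(\pi,\delta_0)\ge-1/(2m)$ for every $i$. A nearby rational prior $\pi'$ has $(\pi',m)\in\bigcap_iB(\delta_i,m)$. This proves the finite intersection property.

If $(\Pi,m)$ realizes the filter, then $m$ is infinite, and Definition 2.2 holds with $\epsilon=1/m$. ∎

**Corollary 4.2.** *Let $\mathcal C\subseteq\mathcal D$ be nonempty and convex. A model that captures an infinite set of cardinality at least $|\mathcal C|$ is adequate for $\mathcal C$.*

*Proof.* Take $\Theta'=\Theta$ and let $\mathcal B$ be the family of all $B(\delta,n)$. Some hyperfinite $H\subseteq{}^*\mathcal B$ contains the extension of each member of $\mathcal B$. By transfer of the finite intersection property, $\bigcap H\ne\emptyset$. ∎

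For the converse, we need a way to turn a prior into a hyperfinite set.

**Lemma 4.3.** *Let $(E_s)_{s\in S}$ be measurable subsets of $\Theta$ such that each $\theta$ lies in $E_s$ for only finitely many $s$. Let $t>0$ be real. For every prior $\pi$, the set $\{s:\pi(E_s)\ge t\}$ is finite. Hence, if an internal prior satisfies $\Pi({}^*E_s)\ge t$ for every $s\in S$, the model captures $S$.*

*Proof.* If $\pi(E_{s_n})\ge t$ for distinct $s_0,s_1,\dots$, then $\pi(\limsup_nE_{s_n})\ge t$. But this set is empty. The second assertion follows by transfer of the first. ∎

### 4.2. Testing with a panel of voters

Let $S$ be infinite, and give $X=\{0,1\}^S$ the product $\sigma$-algebra. For $h\in\{0,1\}$, let $\Theta_h$ be the set of probability measures $P$ on $X$ such that
$$P\{x_s\ne h\}\le \tfrac13\quad\text{for all but finitely many }s\in S.$$
Thus all but finitely many voters are right with probability at least $2/3$, and their votes may be arbitrarily dependent. Call this testing problem $\mathsf T(S)$.

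**Lemma 4.4.** *Every test in $\mathsf T(S)$ is admissible among all tests.*

*Proof.* Suppose $r(\cdot,\psi)\le r(\cdot,\varphi)$, and put $f=\psi-\varphi$. Then
$$\int f\,dP\le0\le\int f\,dQ\qquad(P\in\Theta_0,\ Q\in\Theta_1). \tag{4.1}$$
It suffices to show that $f$ is constant, since then $f=0$. The function $f$ depends only on a countably infinite set of coordinates. When constructing a member of $\Theta_h$ we may set all other coordinates equal to $h$. So assume $S=\mathbb N$.

Suppose $f(u)-f(v)=\gamma>0$. Cover the range of $f$ by finitely many intervals of length less than $\gamma/5$. Borel sets have the Baire property, so for one of these intervals $J$, the set $G=f^{-1}(J)$ is comeager in a cylinder $[t]$, where $t$ is a finite binary word.

Fix $h$. For $c\in\{1,\dots,5\}^{\mathbb N}$ and $i\in\{1,\dots,5\}$, define $x^{h,i}(c)\in[t]$ as follows. Its coordinate $n\ge|t|$ is $1-h$ if $c_n=i$, and is $h$ otherwise. Each map $c\mapsto x^{h,i}(c)$ is continuous and open onto $[t]$, so the preimage of $G$ is comeager. We can therefore choose $c$ so that all five points $x^{h,i}=x^{h,i}(c)$ lie in $G$. At each coordinate $n\geq|t|$, exactly one of them differs from $h$.

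Let $P$ be uniform on the list $x^{0,1},\dots,x^{0,5},u$, and let $Q$ be uniform on the list $x^{1,1},\dots,x^{1,5},v$. Then $P\in\Theta_0$ and $Q\in\Theta_1$. But
$$6\Big(\int f\,dP-\int f\,dQ\Big)\ge\gamma-5\,\mathrm{length}(J)>0,$$
contradicting (4.1). ∎

**Lemma 4.5.** *If some test in $\mathsf T(S)$ that is bounded away from $0$ and $1$ is nonstandard Bayes, then the model captures $S$.*

*Proof.* Let $\varphi$ take values in $[c,1-c]$, where $c>0$, and let $\Pi$ satisfy (2.1) for $\varphi$. For $\theta=P\in\Theta_h$, put $e_s(\theta)=P\{x_s\ne h\}$. This is the risk of the test $x\mapsto x_s$, so it is measurable. Each $\theta$ lies in only finitely many of the sets $E_s=\{e_s>1/3\}$.

The function $\varphi_s(x)=\varphi(x)+c(2x_s-1)$ is a test, and
$$r(\theta,\varphi_s)-r(\theta,\varphi)=c\,(2e_s(\theta)-1)\le c\,\big(2\cdot1_{E_s}(\theta)-\tfrac13\big).$$
By (2.1), $\Pi({}^*E_s)\gtrapprox1/6$ for every $s\in S$. Apply Lemma 4.3 with $t=1/7$. ∎

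**Theorem 4.6.** *The following statements are equivalent:*

1. *The model is an enlargement.*
2. *The model is adequate for every decision problem.*
3. *In every testing problem, every admissible test is nonstandard Bayes.*

*Moreover, if $S$ is infinite and $|S|^{\aleph_0}=|S|$, then the constant test $1/2$ is nonstandard Bayes in $\mathsf T(S)$ if and only if the model captures $S$.*

*Proof.* Corollary 4.2 gives (1)⇒(2). Admissibility implies extended admissibility, which gives (2)⇒(3). Lemmas 4.4 and 4.5 give (3)⇒(1).

Each test in $\mathsf T(S)$ is a Borel function of countably many coordinates, so there are $|S|^{\aleph_0}$ tests. The last assertion thus follows from Corollary 4.2 and the same two lemmas. ∎

## 5. Borel decision problems

When $S$ is uncountable, the sample space of $\mathsf T(S)$ is not standard Borel. One might expect Borel problems to demand much less of the model. In fact, for them Corollary 4.2 cannot be improved at all.

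Let $\mathsf B$ be the following problem. The sample space is a single point, $\mathbb A=(0,1)$, and $\Theta$ is the set of finite subsets of $(0,1)$, viewed as increasing tuples. The loss is
$$\ell(\theta,a)=\begin{cases}1,&a\in\theta,\\ a,&a\notin\theta.\end{cases}$$
This problem is Borel. Its class $\mathcal D_{0,FC}$ is the set of finitely supported probability measures on $(0,1)$.

**Lemma 5.1.** *In $\mathsf B$, every member of $\mathcal D_{0,FC}$ is admissible among $\mathcal D_{0,FC}$.*

*Proof.* Suppose $r(\cdot,\nu)\le r(\cdot,\mu)$, and let $F$ be the union of the two supports. For $b\in F$, the inequality at $\theta=F\setminus\{b\}$ reads
$$1-(1-b)\,\nu\{b\}\le1-(1-b)\,\mu\{b\}.$$
Thus $\nu\{b\}\ge\mu\{b\}$ for all $b\in F$, and so $\nu=\mu$. ∎

**Theorem 5.2.** *The following statements are equivalent:*

1. *The model captures $\mathbb R$.*
2. *The model is adequate for every Borel problem.*
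3. *In $\mathsf B$, at least one procedure is nonstandard Bayes.*

*Proof.* Corollary 4.2 gives (1)⇒(2), and Lemma 5.1 gives (2)⇒(3).

Suppose $\mu$ is nonstandard Bayes under $\Pi$. Put $m=\int a\,\mu(da)>0$ and $E_a=\{\theta:a\in\theta\}$. We have $a\le\ell(\theta,a)\le a+1_{E_a}(\theta)$. For every real $a\in(0,m/2)$, it follows that
$$m\le{}^*r(\Pi,{}^*\mu)\lessapprox a+\Pi({}^*E_a),$$
and so $\Pi({}^*E_a)\ge m/3$. By Lemma 4.3, the model captures $(0,m/2)$, and hence $\mathbb R$. ∎

**Corollary 5.3.**

1. *Some ultrapower over $I$ is adequate for every Borel problem if and only if $|I|\ge\mathfrak c$.*
2. *Every $\mathfrak c^+$-saturated model is adequate for every Borel problem. For each regular uncountable $\kappa\le\mathfrak c$, there is a $\kappa$-saturated model in which no procedure in $\mathsf B$ is nonstandard Bayes.*

*Proof.* Suppose $|I|\geq\mathfrak c$, and list the finite subsets of $\mathbb R$ as $(F_i)_{i\in I}$. Choose an ultrafilter containing each set $\{i:a\in F_i\}$, for $a\in\mathbb R$. In the ultrapower, the class of $(F_i)$ captures $\mathbb R$. A $\mathfrak c^+$-saturated model also captures $\mathbb R$. The negative assertions follow from Theorem 5.2 and Lemmas 2.4 and A.1. ∎

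## 6. Continuous risk without compactness

By Theorem 3.1, continuous risk on a compact parameter space requires nothing of the model. We now determine what is required when compactness is dropped. The first condition below is that of [6].

**Condition (RC).** The function $r(\cdot,\delta)$ is continuous for every $\delta\in\mathcal D$.

**Condition (RC⁺).** Condition (RC) holds, and $r(\cdot,d):\Theta\to[0,\infty]$ is lower semicontinuous for every nonrandomized procedure $d$, including those whose risk is infinite somewhere.

The two conditions coincide if all procedures have finite risk. A filter on a countable set is *analytic* if it is an analytic subset of the power set, identified with Cantor space.

**Lemma 6.1.** *Let $\Theta$ be a noncompact metric space and let $\mathcal F$ be a filter on $\mathbb N$. There is a problem on $\Theta$ satisfying (RC⁺) with an admissible procedure that is nonstandard Bayes only in models realizing $\mathcal F$. If $\Theta$ is Polish and $\mathcal F$ is analytic, the problem can be taken to be Borel.*

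*Proof.* Choose an unbounded continuous $u:\Theta\to[0,\infty)$ and points $\theta_n$ such that $u(\theta_n)$ increases strictly to infinity. Compose $u$ with the piecewise linear hat functions with knots $u(\theta_n)$, extended as constants to the left of $u(\theta_0)$. This gives a locally finite continuous partition of unity $(w_n)$ with $w_n(\theta_n)=1$.

Let $X$ be a point and $\mathbb A=\mathcal F\cup\{a_0\}$. Define
$$\ell(\theta,a_0)=\sum_{n}2^{n+2}w_n(\theta),\qquad \ell(\theta,A)=\sum_{n\in A}(2^{n+2}+1)\,w_n(\theta)\quad(A\in\mathcal F).$$
Every procedure has finite continuous risk. In the analytic case, index the members of $\mathcal F$ by a continuous surjection from $\mathbb N^{\mathbb N}$, which makes the problem Borel.

Consider a finite mixture that is not concentrated on $a_0$. The members of $\mathcal F$ that it uses have a common element $n$, and at $\theta_n$ its risk exceeds that of $a_0$. Hence $a_0$ is admissible.

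Suppose $a_0$ is nonstandard Bayes under $\Pi$. Then $p(n)=\int{}^*w_n\,d\Pi$ is an internal probability mass function on ${}^*\mathbb N$. Since $\sum_n2^{-n-1}=1$, transfer gives $N\in{}^*\mathbb N$ with $p(N)\ge2^{-N-1}$. If $A\in\mathcal F$ and $N\notin{}^*A$, then
$${}^*r(\Pi,{}^*A)-{}^*r(\Pi,a_0)=\sum_{n\in{}^*A}p(n)-\sum_{n\notin{}^*A}2^{n+2}p(n)\le1-2,$$
contrary to (2.1). So $N$ realizes $\mathcal F$. ∎

**Theorem 6.2.** *Let $\Theta$ be a noncompact separable metric space.*

1. *A model is adequate for every problem on $\Theta$ satisfying (RC) if and only if it realizes every filter on $\mathbb N$.*
2. *Suppose $\Theta$ is Polish. A model is adequate for every Borel problem on $\Theta$ satisfying (RC⁺) if and only if it realizes every analytic filter on $\mathbb N$.*

*Proof.* Necessity is Lemma 6.1. For sufficiency, let $\delta_0$ be extended admissible and let $\Theta'\subseteq\Theta$ be countable and dense. The set $W$ is then countable. Under (RC), $\delta_0$ is extended admissible on $\Theta'$, so (1) follows from Lemma 4.1.

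For (2), let $\mathcal C$ be the convex hull of the Borel maps $d:X\to\mathbb A$ whose risk is finite on $\Theta'$. It includes $\mathcal D_{0,FC}$. Suppose $\delta\in\mathcal C$ has risk at most $r(\cdot,\delta_0)-\epsilon$ on $\Theta'$, where $\epsilon>0$. By (RC⁺), the same inequality holds on $\Theta$. The components of $\delta$ with positive weight then have finite risk everywhere, so $\delta\in\mathcal D_{0,FC}$, a contradiction. Thus Lemma 4.1 applies to $\mathcal C$. It remains to show that its filter is analytic.

Identify $\mathbb A$ with a Borel subset of $[0,1]$. Let $\nu$ be a mixture, with positive weights, of the $P_\theta$ for $\theta\in\Theta'$. If $Q\ll\nu$ is a probability measure, the map sending $d$ to its law under $Q$ is weakly continuous on the Polish space $L^1(\nu)$. Also, $\mu\mapsto\int g\,d\mu$ is Borel for every nonnegative Borel function $g$ [13, §17.E]. Hence $\{d:d\in\mathbb A\ \ \nu\text{-a.e.}\}$ is Borel in $L^1(\nu)$, and $d\mapsto(r(\theta,d))_{\theta\in\Theta'}$ is Borel on this set.

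The finite vectors in the range of this map therefore form an analytic subset of $\mathbb R^{\Theta'}$. So does their convex hull, which is the set of risk vectors of $\mathcal C$. The set $B(\delta,n)$ is a Borel function of the risk vector of $\delta$. Finally, a subset of $W$ belongs to the filter exactly when it includes an intersection of finitely many such sets. This is an analytic condition. ∎

**Corollary 6.3.** *Let $\Theta$ be a noncompact Polish space, for example $\mathbb R$.*

1. *For infinite $I$, some ultrapower over $I$ is adequate for every problem on $\Theta$ satisfying (RC) if and only if $2^{|I|}\ge2^{\mathfrak c}$.*
2. *There are nonprincipal ultrafilters $\mathcal U_1,\mathcal U_2$ on $\mathbb N$ such that the ultrapower by $\mathcal U_1$ is adequate for every Borel problem on $\Theta$ satisfying (RC⁺), while the ultrapower by $\mathcal U_2$ is not.*

*Proof.* There are $2^{\mathfrak c}$ ultrafilters on $\mathbb N$, and no point realizes two of them. An ultrapower over $I$ has $|{}^*\mathbb N|\le2^{|I|}$. This gives necessity in (1), and Lemma A.2 gives sufficiency. For (2), apply Lemma A.2 to the $\mathfrak c$ analytic filters, which include the cofinite filter, to obtain $\mathcal U_1$. Lemma A.3 gives $\mathcal U_2$. ∎

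## 7. Borel testing problems

Lemmas 5.1 and 6.1 use the restriction to finite mixtures. In a testing problem that restriction is immaterial, but the lower bound of Section 4 used a large sample space. We now consider problems that have neither feature.

### 7.1. A lower bound

Order $\mathbb N^{\mathbb N}$ coordinatewise. The *dominating number* $\mathfrak d$ is the least size of a cofinal subset, and $\aleph_1\le\mathfrak d\le\mathfrak c$ [3]. Write $[M]^{\mathbb N}$ for the space of infinite subsets of $M\subseteq\mathbb N$.

**Theorem 7.1** (Galvin and Prikry; see [13, 19.11]). *If $[\mathbb N]^{\mathbb N}$ is partitioned into finitely many Borel sets, then one of them includes $[M]^{\mathbb N}$ for some infinite $M$.*

Fix an integer $k\ge15$. For $M=\{m_0<m_1<\cdots\}$ and $0\le j<k$, put
$$y^0_j(M)=\{m_{tk+j+1},\ m_{tk+j+2}:t\in\mathbb N\},\qquad y^1_j(M)=\{m_0\}\cup y^0_j(M).$$
Let $X=[\mathbb N]^{\mathbb N}$ and $\Theta_h=\{h\}\times X\times X$. For $\theta=(h,M,w)$, let $P_\theta$ be uniform on the list
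$$y^h_0(M),\ \dots,\ y^h_{k-1}(M),\ w.$$
Call this Borel testing problem $\mathsf P_k$.

Apart from the outlier $w$, the observation is a sequence of pairs, preceded by one unpaired point when $h=1$. The parity of the number of points below a cut usually reveals $h$. The difficulty is to find a cut that lies beyond $m_0$ and does not depend on $j$.

**Lemma 7.2.** *Every test in $\mathsf P_k$ is admissible among all tests.*

*Proof.* As in Lemma 4.4, it suffices to show that a bounded Borel $f$ is constant if $\int f\,dP_\theta\le0\le\int f\,dP_{\theta'}$ for all $\theta\in\Theta_0$ and $\theta'\in\Theta_1$. Suppose $f(u)-f(v)=\gamma>0$. By Theorem 7.1, there is an infinite $M$ such that the oscillation of $f$ on $[M]^{\mathbb N}$ is less than $\gamma/k$. Then $\int f\,dP_{(0,M,u)}>\int f\,dP_{(1,M,v)}$, a contradiction. ∎

For $\theta=(h,M,w)$, define $G_\theta\in\mathbb N^{\mathbb N}$ by $G_\theta(n)=m_{k^22^n}$.

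**Lemma 7.3.** *For each $b\in\mathbb N^{\mathbb N}$ there is a test $\varphi_b$ such that $r(\theta,\varphi_b)\le6/k$ whenever $b\not\le G_\theta$.*

*Proof.* Put $c_n(y)=|y\cap[0,b(n))|$. Draw independent thresholds $L_n$, with $L_n$ uniform on $\{1,\dots,k2^n\}$. On observing $y$, let $\tau(y)$ be the least $n$ with $c_n(y)\ge L_n$, and report the parity of $c_{\tau(y)}(y)$. If there is no such $n$, report $0$. Let $\varphi_b(y)$ be the probability of reporting $1$. This is a Borel function of $y$.

Fix $\theta=(h,M,w)$. Write $y_j=y^h_j(M)$ and $N_n=|M\cap[0,b(n))|$. If $N_n=0$, then $c_n(y_j)=0$ for every $j$. Otherwise, with congruences modulo $k$,
$$c_n(y_j)=h+\#\{0\le i\le N_n-2:i\equiv j\}+\#\{0\le i\le N_n-3:i\equiv j\}.$$
This has three consequences.

* (a) For fixed $n$, the numbers $c_n(y_j)$ differ from one another by at most $2$.
* (b) If $b(n)>G_\theta(n)$, then $N_n-1\ge k^22^n$, and so $c_n(y_j)\ge k2^n$ for every $j$.
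* (c) If $N_n\ge1$, then $c_n(y_j)$ has parity $h$, except possibly when $j\equiv N_n-2$.

By (a), the probability that $\min_jc_n(y_j)<L_n\le\max_jc_n(y_j)$ for some $n$ is at most $\sum_n2/(k2^n)=4/k$. Outside this event, $\tau(y_j)$ has the same value $\tau$ for all $j$. If $b\not\le G_\theta$, then $\tau$ is finite by (b). Also $N_\tau\ge1$, because $L_\tau\ge1$. By (c), the report is then wrong for at most one $j$. Allowing for the outlier,
$$r(\theta,\varphi_b)\le\frac4k+\frac1{k+1}+\frac1{k+1}\le\frac6k.\qquad∎$$

**Theorem 7.4.** *In $\mathsf P_k$, the constant test $1/2$ is admissible among all tests, and the following hold.*

1. *For any family of fewer than $\mathfrak d$ priors, a single test has Bayes risk at most $7/k$ under all of them.*
2. *If the constant test $1/2$ is nonstandard Bayes, then some $g\in{}^*(\mathbb N^{\mathbb N})$ satisfies ${}^*b\le g$ for every $b\in\mathbb N^{\mathbb N}$.*
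3. *No $\mathfrak d$-confined model is adequate for $\mathsf P_k$. In particular, no ultrapower with fewer than $\mathfrak d$ indices is adequate.*

*Proof.* Admissibility is Lemma 7.2. For a prior $\pi$, let $g_\pi(n)$ be the least $v$ with $\pi\{\theta:G_\theta(n)>v\}\le1/k$. If $b(n)>g_\pi(n)$ for some $n$, then $b\not\le G_\theta$ with $\pi$-probability at least $1-1/k$. So Lemma 7.3 gives
$$b\not\le g_\pi\quad\Longrightarrow\quad r(\pi,\varphi_b)\le7/k. \tag{7.1}$$
Fewer than $\mathfrak d$ functions $g_\pi$ are not cofinal, which proves (1).

The constant test has Bayes risk $1/2>7/k$ under every prior. If it is nonstandard Bayes under $\Pi$, then (2.1) and the transfer of (7.1) give ${}^*b\le{}^*g_\Pi$ for every standard $b$. This proves (2).

In a $\mathfrak d$-confined model, any $g\in{}^*(\mathbb N^{\mathbb N})$ belongs to ${}^*S$ for some $S\subseteq\mathbb N^{\mathbb N}$ with $|S|<\mathfrak d$. Some $b$ lies below no member of $S$, and by transfer ${}^*b\not\le g$. Thus (3) follows from (2). ∎

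### 7.2. A consistent upper bound

When all Borel randomizations are allowed, the lower bound $\mathfrak c$ of Corollary 5.3(1) is no longer provable.

We use standard facts about random forcing [1, 3]. Let $V$ satisfy the continuum hypothesis, and let $V[G]$ be its extension by the measure algebra of $\{0,1\}^{\omega_2}$. Cardinals are preserved, and $\mathfrak d=\aleph_1<\mathfrak c=\aleph_2$ in $V[G]$. Every real of $V[G]$ lies in an intermediate model $V'$ that satisfies the continuum hypothesis and over which $V[G]$ is again a measure algebra extension.

**Lemma 7.5.** *In $V[G]$, let $\delta_0$ be extended admissible among $\mathcal D$ in a Borel problem. Then $\delta_0$ is extended admissible among $\mathcal D$ on some $\Theta'\subseteq\Theta$ with $|\Theta'|\le\aleph_1$.*

*Proof.* Take $\Theta$, $X$ and $\mathbb A$ to be Borel subsets of Cantor space. Choose $V'$ as above containing codes for the problem and for $\delta_0$. Put $\Theta'=\Theta\cap V'$, so that $|\Theta'|\le\aleph_1$. Suppose that some $\delta\in\mathcal D$ has risk at most $r(\cdot,\delta_0)-\epsilon$ on $\Theta'$, where $\epsilon>0$ is rational.

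We first place $\delta$ in a family coded in $V'$. The space of probability measures on $\mathbb A$ is standard Borel, so we may identify it, in $V'$, with a Borel retract of $\{0,1\}^{\mathbb N}$. Then $\delta$ is specified by a sequence of Borel subsets of $X$. These all lie in $\boldsymbol\Sigma^0_\alpha$ for some $\alpha<\omega_1$, and $\alpha$ is countable in $V'$. The standard construction of a universal $\boldsymbol\Sigma^0_\alpha$ set [13, 22.3] therefore yields a jointly Borel family of procedures $(\Delta_u)_{u\in\{0,1\}^{\mathbb N}}$, coded in $V'$, with $\delta=\Delta_u$ for some $u\in V[G]$.

For $\theta\in\Theta'$, the set
$$Z_\theta=\{u:r(\theta,\Delta_u)\le r(\theta,\delta_0)-\epsilon\}$$
is Borel and coded in $V'$. Work over $V'$, and let $\lambda$ be the measure on the forcing algebra. There are a name $\dot u$ and a condition $p$ forcing that $\dot u\in Z_\theta$ for all $\theta\in\Theta'$. In $V'$, define a Borel probability measure by
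$$\mu(Z)=\lambda\big(p\wedge[\![\dot u\in Z]\!]\big)\big/\lambda(p).$$
Then $\mu(Z_\theta)=1$ for each $\theta\in\Theta'$.

Let $\bar\delta(x)=\int\Delta_u(x)\,\mu(du)$, a Borel procedure coded in $V'$. From the point of view of $V'$, the set $\Theta'$ is the whole parameter space. By Tonelli's theorem, $V'$ thus satisfies
$$r(\theta,\bar\delta)\le r(\theta,\delta_0)-\epsilon\quad\text{for all }\theta\in\Theta.$$
This statement is $\boldsymbol\Pi^1_1$, so it also holds in $V[G]$. In particular $\bar\delta\in\mathcal D$, contradicting the extended admissibility of $\delta_0$. ∎

**Theorem 7.6.** *In $V[G]$, a single ultrapower over $\omega_1$ is adequate for the class $\mathcal D$ of every Borel problem. Consequently, if ZFC is consistent, the statement*

> *some ultrapower with $\aleph_1$ indices is adequate for every Borel testing problem*

*is independent of ZFC together with $\mathfrak c=\aleph_2$.*

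*Proof.* Up to Borel isomorphism, there are $\mathfrak c=\aleph_2\le2^{\aleph_1}$ pairs consisting of a Borel problem and a procedure that is extended admissible among $\mathcal D$. Lemmas 7.5 and 4.1 assign to each pair a filter on a set of size at most $\aleph_1$. By Lemma A.2, one ultrapower over $\omega_1$ realizes all these filters.

For tests, extended admissibility among $\mathcal D_{0,FC}$ and among $\mathcal D$ are the same, by uniform approximation. So the displayed statement holds in $V[G]$. By Theorem 7.4, it fails whenever $\mathfrak d=\mathfrak c=\aleph_2$, as in the Cohen model [3]. ∎

## 8. Some examples

**Example 8.1.** Remarks (ii) and (vii) of [6, §9] ask for procedures that are nonstandard Bayes among standard procedures but not among all internal ones. Remark (vii) also asks whether this can happen for all admissible procedures of a problem. For the class $\mathcal D_{0,FC}$, it happens in $\mathsf B$.

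Every $\mu\in\mathcal D_{0,FC}$ is admissible, and is nonstandard Bayes in any model capturing $\mathbb R$. Its risk is everywhere at least $m=\int a\,\mu(da)>0$. By Lemma 4.3, each prior $\pi$ admits an action $a<m/4$ with $\pi(E_a)<m/4$. This action has Bayes risk less than $m/2$. By transfer, each internal prior admits an internal action with the same bound. So there is no model in which ${}^*\mu$ is nonstandard Bayes among ${}^*\mathcal D_{0,FC}$.

**Example 8.2.** Ultrapowers over $\mathbb N$ already fail for a natural convex class in Cover's problem [4] of deciding whether the bias of a coin is rational.

Let $\Theta=[0,1]$, and let $x_1,x_2,\dots$ be independent Bernoulli$(\theta)$ variables. An action is a binary sequence $(a_n)$. The loss is $0$ if $a_n=1_{\mathbb Q}(\theta)$ for all large $n$, and is $1$ otherwise. Let $\mathcal C$ be the class of procedures for which the law of $(a_1,\dots,a_n)$ depends only on $(x_1,\dots,x_n)$, for every $n$. Let $\delta_0$ toss a fair coin once and repeat the result forever. Its risk is $1/2$.

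Suppose some $\delta\in\mathcal C$ has risk at most $1/2-\epsilon$ everywhere. The probability $q_N(\theta)$ that $a_n=0$ for all $n\ge N$ is an infimum of polynomials in $\theta$. So the sets $\{q_N\ge1/2\}$ are closed. They cover the irrationals and contain no rational, contradicting the Baire category theorem. Hence $\delta_0$ is extended admissible among $\mathcal C$.

Now let $(\pi_i)_{i\in\mathbb N}$ be priors. Choose increasing compact sets $K_j$ of irrationals such that $\mathbb Q\cup\bigcup_jK_j$ has probability one under every $\pi_i$. Let $Q_j$ consist of the first $j$ rationals in an enumeration. Choose $j(n)\to\infty$ so slowly that $\mathrm{dist}(K_{j(n)},Q_{j(n)})>2n^{-1/4}$ for large $n$. In the manner of [4, 5], put $a_n=1$ exactly when the sample mean is within $n^{-1/4}$ of $Q_{j(n)}$.

By Hoeffding's inequality and the Borel–Cantelli lemma, this procedure has Bayes risk $0$ under every $\pi_i$. So $\delta_0$ is not nonstandard Bayes among $\mathcal C$ in any ultrapower over $\mathbb N$. By Corollary 4.2, it is nonstandard Bayes among $\mathcal C$ in every model capturing $\mathbb R$.

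## 9. Miscellaneous remarks

(i) The main theorems of [7] and [8] also require an enlargement, even with all conditions on the support of the prior removed. For [7] this follows from Theorem 4.6(3). For [8], note that $\mathsf T(S)$ has minimax risk $1/2$. The nonstandard minimax equality then gives an internal prior under which every standard test has Bayes risk at least $2/5$. Applied to the tests $x\mapsto x_s$, this gives $\Pi({}^*E_s)\ge1/15$, so the model captures $S$.

(ii) None of this affects extended Bayes procedures. By transfer, they are nonstandard Bayes in any model with a positive infinitesimal [6, §5].

(iii) Countable additivity of priors is essential to our examples with bounded loss. If finitely additive priors are allowed, the theorem of Heath and Sudderth [11] supplies a standard one.

(iv) Lemma 6.1 uses an unbounded loss. We do not know whether the equivalences of Theorem 6.2 remain true when only bounded losses are allowed.

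(v) The least size of an index set over which some ultrapower is adequate for every Borel testing problem lies between $\mathfrak d$ and $\mathfrak c$. It equals $\mathfrak d$ when $\mathfrak d=\mathfrak c$, and also in the model of Section 7.2. We have not determined it in ZFC. Nor do we know whether the necessary condition in Theorem 7.4(2) is sufficient for $\mathsf P_k$.

## Appendix A. Constructions of models

These three constructions are known. We include proofs of the forms used above. The first gives the partially saturated subuniverses studied in [12].

**Lemma A.1.** *For every regular uncountable $\kappa$, there is a model that is $\kappa$-saturated and $\kappa$-confined.*

*Proof.* Start with any $\kappa$-saturated model. Let $\mathcal N$ consist of the objects that lie in ${}^*S$ for some standard $S$ with $|S|<\kappa$. It contains the extension of each standard object, and it is closed under extensions of standard functions of finitely many variables. Applying this to Skolem functions shows that $\mathcal N$ is elementary in the internal universe for bounded formulas. Its transitive collapse is thus a $\kappa$-confined model.

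Let $(B_i)$ be a family of fewer than $\kappa$ sets in $\mathcal N$ with the finite intersection property. After intersecting with one of them, we may assume that all are subsets of ${}^*Y$ for one standard $Y$. By regularity, all belong to ${}^*S$ for one family $S$ of fewer than $\kappa$ subsets of $Y$.

Choose $T\subseteq Y$, with $|T|<\kappa$, that meets every nonempty finite intersection of members of $S$. By transfer, the sets $B_i\cap{}^*T$ have the finite intersection property. They have a common point in the original model. That point lies in ${}^*T$, and hence in $\mathcal N$. ∎

The second is the usual proof that the Rudin–Keisler order is highly directed.

**Lemma A.2.** *Let $I$ be infinite. Any family of at most $2^{|I|}$ filters, each on a set of size at most $|I|$, is realized in a single ultrapower over $I$.*

*Proof.* Using injections, we may regard the filters $\mathcal F_\xi$, for $\xi\in\Xi$, as filters on $I$. Give $I$ the discrete topology. Since $|\Xi|\le 2^{|I|}$, the Hewitt–Marczewski–Pondiczery theorem [9, 2.3.15] gives a dense subset $\{z_i:i\in I\}$ of $I^\Xi$. Put $f_\xi(i)=z_i(\xi)$.

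By density, the sets $f_\xi^{-1}(A)$, for $\xi\in\Xi$ and $A\in\mathcal F_\xi$, have the finite intersection property. Extend them to an ultrafilter. In the resulting ultrapower, the class of $f_\xi$ realizes $\mathcal F_\xi$. ∎

The last construction is due to Guzmán and Hrušák [10], and uses a filter of Pospíšil.

**Lemma A.3.** *There are an analytic filter $\mathcal F$ on a countably infinite set and a nonprincipal ultrafilter on $\mathbb N$ whose ultrapower does not realize $\mathcal F$.*

*Proof.* Let $J=\{(n,T):n\in\mathbb N,\ T\subseteq\{0,1\}^n\}$. For $x\in\{0,1\}^{\mathbb N}$, put $A_x=\{(n,T):x|n\in T\}$. Whenever $F$ and $F'$ are finite and disjoint, the set $\bigcap_{x\in F}A_x\setminus\bigcup_{y\in F'}A_y$ is nonempty. Consequently the sets $A_x$, together with the sets $J\setminus\bigcap_iA_{x_i}$ for injective sequences $(x_i)_{i\in\mathbb N}$, generate a filter $\mathcal F$. It is analytic.

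No filter with a base of size less than $\mathfrak c$ includes $\mathcal F$. Otherwise, some member of the base would lie inside infinitely many $A_x$, and would thus be disjoint from a member of $\mathcal F$.

Enumerate the functions from $\mathbb N$ to $J$ as $(f_\alpha)_{\alpha<\mathfrak c}$. Starting with the cofinite filter and taking unions at limits, we build increasing filters $\mathcal G_\alpha$ with bases of size at most $|\alpha|+\aleph_0$. The image of $\mathcal G_\alpha$ under $f_\alpha$ does not include $\mathcal F$. So choose $A\in\mathcal F$ with $f_\alpha^{-1}(A)\notin\mathcal G_\alpha$, and adjoin $\mathbb N\setminus f_\alpha^{-1}(A)$ to obtain $\mathcal G_{\alpha+1}$.

In the ultrapower by any ultrafilter that includes every $\mathcal G_\alpha$, no $f_\alpha$ represents a point realizing $\mathcal F$. ∎
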